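# EDGE CUTS AND DISJOINT WITNESSES OF DEPENDENCE IN AMP CHAIN GRAPH MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

Suppose that a set $S$ fails to p-separate $A$ and $B$ in a chain graph with the Andersson–Madigan–Perlman (AMP) Markov property. Let $\kappa$ be the least number of edges whose deletion produces the separation, and let $\nu$ be the greatest number of edge-disjoint subgraphs in each of which it still fails. This paper proves a Menger theorem: $\kappa$ equals the greatest number of $S$-open walks that overlap only by traversing, in opposite directions, arrows whose heads lie outside $S$. For disjoint subgraphs it is shown that $\nu\le\kappa\le 2\nu+3(\nu+1)|S|$, with 2 in place of 3 for acyclic directed graphs. The product term is necessary: there are planar acyclic directed graphs with $\kappa=2\nu|S|$ for all positive values of $\nu$ and $|S|$. For nonnegative edge costs, a cheapest set of edges to delete and a cheapest subgraph in which separation fails can both be found in polynomial time. Under the Lauritzen–Wermuth–Frydenberg Markov property both problems are NP-hard, and $\kappa$ is unbounded even when $\nu=1$ and $|S|=3$.

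## 1. Introduction

The conditional independences (CIs) of a graphical Markov model are read from its graph by a separation criterion. This is ordinary separation for an undirected graph (UG) and d-separation for an acyclic directed graph (ADG). For a chain graph (CG) it is c-separation under the Lauritzen–Wermuth–Frydenberg (LWF) property, and p-separation under the property of Andersson, Madigan and Perlman [AMP] (2001). The last criterion is due to Levitz, Perlman and Madigan [LPM] (2001), who proved that it is sound and complete.

Their completeness proof, which extends that of Geiger and Pearl (1988), rests on two facts. Deleting edges never destroys a p-separation, and a p-separation that fails in a graph already fails in some singly connected subgraph. Call a subgraph in which it fails a *witness*. One witness is enough for completeness. Here we ask about all of them together. How many edges must be deleted to destroy every witness? If many deletions are needed, must there be many edge-disjoint witnesses? In a normal model, the first question asks how many coefficients must be set to zero in order to force a given CI.

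For a UG both questions are answered by Menger's theorem. With arrows present, a witness is generally not a path, because its head-no-tail nodes must be joined to the conditioning set and its activated nodes must retain a parent.

Algorithms for optimal separators keep the graph fixed and vary the conditioning set; cf. Acid and de Campos (1996), van der Zander, Liśkiewicz and Textor (2019) and, for AMP graphs, Javidian, Valtorta and Jamshidi (2020). Those problems reduce to vertex cuts in one moral or augmented graph. That reduction is unavailable here, since deleting an edge changes both the ancestral set and the edges added by augmentation. Sullivant, Talaska and Draisma (2010) apply the vertex form of Menger's theorem to treks in order to compute ranks of covariance submatrices. Drton, Henckel, Hollering and Misra (2024) determine when an additional CI in a normal ADG model is equivalent to the vanishing of one of several coefficients. Akbari *et al* (2023) show that the cheapest edge deletion making a causal effect identifiable is NP-hard to find.

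The closest result known to us concerns ADGs with an empty conditioning set. There the deletion problem is the *double cut* problem, which Bernáth and Pap (2013) solved by a minimum cut in a doubled digraph; see also Bérczi *et al* (2017). We know of no earlier treatment of a nonempty conditioning set, even for d-separation.

Cuts and witnesses are defined in Section 2. Theorem 3.1 is an exact Menger theorem for every AMP chain graph and every conditioning set $S$. It allows two walks to share certain arrows, and Sections 4 and 5 determine the effect of forbidding this. If at most $\nu$ witnesses are edge-disjoint, then $2\nu+3(\nu+1)|S|$ deletions suffice, and $2\nu+2(\nu+1)|S|$ suffice in an ADG (Theorem 4.1). In an ADG, $2\nu|S|$ deletions may be needed (Theorem 5.1). Thus a packing–covering theorem of the type of Erdős and Pósa (1965) holds when $|S|$ is bounded, and fails without such a bound. Section 6 gives polynomial-time algorithms for cheapest cuts and cheapest witnesses. Section 7 shows that under the LWF property the packing bound is false and both optimization problems are NP-hard.

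## 2. Open walks, cuts, and witnesses

Throughout, $G\equiv(V,E)$ is a finite CG, that is, a simple graph with arrows and lines and without semi-directed cycles. Each arrow and each line counts as one edge. The sets $A,B,S\subseteq V$ are mutually disjoint, with $A,B\neq\emptyset$.

A *walk* is a sequence $(v_0,\dots,v_n)$ in which consecutive vertices are adjacent. Vertices and edges may be repeated. The step from $v_{i-1}$ to $v_i$ is

- an *up step*, of type 1, if $v_{i-1}\leftarrow v_i$;
- a *line step*, of type 2, if $v_{i-1}-v_i$;
- a *down step*, of type 3, if $v_{i-1}\to v_i$.

An interior occurrence $v_i$ is *head-no-tail* in the sense of [LPM] exactly when the step leaving it has smaller type than the step entering it.

**DEFINITION 2.1.** A walk from $A$ to $B$ is *$S$-open*, or simply *open*, if its head-no-tail occurrences are precisely its occurrences of vertices of $S$.

By Remark 3.1 of [LPM],

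$$S\text{ p-separates }A\text{ and }B\iff\text{there is no open walk.}\tag{2.1}$$

A proof is included in the Appendix. In an ADG, p-separation is d-separation.

**DEFINITION 2.2.** A set $F\subseteq E$ is a *cut* if it contains an edge of every open walk. It is a *witness* if it contains all edges of some open walk. The least size of a cut is denoted by $\kappa\equiv\kappa(G)$, and the greatest number of pairwise disjoint witnesses by $\nu\equiv\nu(G)$.

Every cut meets every witness, so $\nu\le\kappa$. No open walk uses an arrow with tail in $S$. In Sections 3–6 we therefore assume that all such arrows have been deleted.

**REMARK 2.1.** The normal AMP model consists of the systems $X=\beta X+\epsilon$ with $\epsilon\sim\mathcal N(0,\Psi^{-1})$, where $\beta$ is supported on the arrows and the off-diagonal part of $\Psi$ on the lines. By Corollary 4.1 and Theorem 5.1 of [LPM], the relation $A\perp\!\!\!\perp B\mid S$ holds throughout this model if and only if $S$ p-separates $A$ and $B$. Apply this to subgraphs of $G$. Then $F$ is a cut exactly when the vanishing of the coefficients on $F$ forces the CI. It is a witness exactly when the CI fails for some system whose edge coefficients vanish outside $F$. □

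## 3. A Menger theorem for p-separation

**DEFINITION 3.1.** A family of open walks is *compatible* if, whenever two of its members share an edge, that edge is an arrow whose head is not in $S$, and the two members never traverse it in the same direction.

**THEOREM 3.1.** *In every CG, the greatest size of a compatible family of open walks is $\kappa$. A family of this size can be chosen so that each line is traversed at most once in total.*

We encode open walks in a digraph $H$, as in the reachability algorithms of Shachter (1998) and [LPM], Section 7.

- A vertex $v\notin S$ has nodes $v^1,v^2,v^3$ and *free arcs* $(v^1,v^2)$ and $(v^2,v^3)$. Put $v^{\rm in}=v^{\rm out}=v^2$.
- A vertex $s\in S$ has nodes $s^1,s^3$ and the free arc $(s^3,s^1)$. Put $s^{\rm in}=s^1$ and $s^{\rm out}=s^3$.
- An arrow $u\to v$ has the *down arc* $(u^3,v^3)$ and the *up arc* $(v^1,u^1)$.
- A line $u-v$ has the arcs $(u^{\rm out},v^{\rm in})$ and $(v^{\rm out},u^{\rm in})$.

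The *sources* are the nodes $a^1$, $a\in A$, and the *sinks* are the nodes $b^3$, $b\in B$. At $v\notin S$ the construction permits exactly the transitions in which the type does not decrease. At $s\in S$ it permits exactly those in which the type decreases. Hence open walks correspond to directed walks in $H$ from a source to a sink. Note also that for every $v\in V$,

$$v^{\rm out}=v^{\rm in}\quad\text{or}\quad(v^{\rm out},v^{\rm in})\text{ is a free arc.}\tag{3.1}$$

Call a set $Y$ of nodes *admissible* if it contains every source and no sink, and no free arc leaves it. Let $\delta(Y)$ be the set of edges of $G$ having at least one arc that leaves $Y$. For an arrow $e\equiv u\to s$ with $s\in S$, put $Q_e:=\{u^1,u^3,s^3,s^1\}$.

**LEMMA 3.1.** *A set $F$ is a cut if and only if $F\supseteq\delta(Y)$ for some admissible $Y$. For every admissible $Y$:*

*(a) If $e$ is a line, or an arrow with head outside $S$, then at most one arc of $e$ leaves $Y$.*

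*(b) If $e$ is an arrow with head in $S$, then $e\in\delta(Y)$ if and only if $Y$ contains some but not all nodes of $Q_e$.*

PROOF. Every directed walk from a source to a sink leaves an admissible $Y$ by an arc that is not free, so $\delta(Y)$ is a cut. Conversely, let $F$ be a cut. The nodes reachable from the sources without using arcs of $F$ form an admissible set $Y$ with $\delta(Y)\subseteq F$.

(a) If both arcs of $u-v$ left $Y$, then $u^{\rm out}\in Y$ and $u^{\rm in}\notin Y$, contrary to (3.1). If both arcs of $u\to v$ left $Y$, then $v^1\in Y$ and $v^3\notin Y$, which is impossible for $v\notin S$.

(b) The two arcs of $e$, together with free arcs, form the directed cycle

$$u^1,\ u^2,\ u^3,\ s^3,\ s^1,\ u^1.\tag{3.2}$$

If $Y$ splits $Q_e$, then an arc of this cycle leaves $Y$, and it is not free. The converse holds because both arcs of $e$ have their ends in $Q_e$. □

By (b), an arrow into $S$ behaves as an edge of a hypergraph, so the device of Lawler (1973) applies. Given costs $c(e)\ge0$, form a network $N$ from $H$ as follows. Free arcs have infinite capacity. Both arcs of an edge $e$ as in (a) have capacity $c(e)$. For each arrow $e$ into $S$, remove its two arcs and add two nodes $e',e''$. Add an arc $(e',e'')$ of capacity $c(e)$, and arcs $(q,e')$ and $(e'',q)$ of infinite capacity for all $q\in Q_e$.

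**LEMMA 3.2.** *The least capacity of a source–sink cut in $N$ equals the least cost of a cut in $G$. If the source side of a minimum source–sink cut meets $H$ in $Y$, then $\delta(Y)$ is a cheapest cut in $G$.*

PROOF. A source side of finite capacity meets $H$ in an admissible set $Y$. An edge as in Lemma 3.1(a) contributes $c(e)$ if $e\in\delta(Y)$, and nothing otherwise. Let $e$ be an arrow into $S$. If $Y$ splits $Q_e$, then $e'$ must lie on the source side and $e''$ on the sink side, which contributes $c(e)$. Otherwise both nodes can be placed with $Q_e$ at no cost. Thus the cheapest extension of any admissible $Y$ has capacity $c(\delta(Y))$. Now apply Lemma 3.1. □

PROOF OF THEOREM 3.1. Choose an admissible $Y$ with $|\delta(Y)|=\kappa$. Charge each member of a compatible family to an edge by which it leaves $Y$. If two members were charged to the same edge, that edge would be an arrow with head outside $S$, and both of its arcs would leave $Y$. This contradicts Lemma 3.1(a). So the family has at most $\kappa$ members.

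Now take $c\equiv1$. By Lemma 3.2 and the max-flow min-cut theorem (Ford and Fulkerson (1962)), $N$ has an integral flow of value $\kappa$. Suppose that both arcs of a line $u-v$ carry flow. Remove these two units and use (3.1) to send one unit from $u^{\rm out}$ to $u^{\rm in}$ and one from $v^{\rm out}$ to $v^{\rm in}$. The result is a flow of the same value. We may therefore assume that each line carries at most one unit.

Decompose the flow into $\kappa$ source–sink paths, discarding cycles. Replace each passage $q,e',e'',q'$ by the part of (3.2) from $q$ to $q'$. This gives $\kappa$ open walks. Each line is traversed at most once, each arrow into $S$ belongs to at most one walk, and each other arrow is traversed at most once in each direction. □

**COROLLARY 3.1.** *There are $\kappa$ witnesses such that no edge belongs to more than two of them.*

**EXAMPLE 3.1.** The restriction on arrows into $S$ cannot be dropped from Definition 3.1. Let $G$ consist of $a_1\to d\leftarrow b_1$, $d\to s$ and $a_2-s-b_2$. Take $A=\{a_1,a_2\}$, $B=\{b_1,b_2\}$ and $S=\{s\}$. The open walks $a_1\to d\to s-b_2$ and $a_2-s\leftarrow d\leftarrow b_1$ share only $d\to s$, which they traverse in opposite directions. Yet this arrow alone is a cut. □

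## 4. Edge-disjoint witnesses

Let $S_1$ be the set of vertices of $S$ that are incident with a line.

**THEOREM 4.1.** *In every CG,*

$$\kappa\le2\nu+(\nu+1)\,(2|S|+|S_1|).\tag{4.1}$$

*In particular, $\kappa\le2\nu$ if $S=\emptyset$, and $\kappa\le2\nu+2(\nu+1)|S|$ if $G$ is an ADG.*

The main step is Lemma 4.1. Let $D$ be an acyclic digraph, with parallel arrows allowed. Let $T$ be a set of vertices without outgoing arrows, called *terminals*. A *trek* is a pair of directed paths that start at a common vertex, the *top*, have no other common vertex, and end at different terminals. Any two directed paths from one vertex to different terminals contain a trek. A set of arrows *links* $t$ to $t'$ if there are terminals $t=t_0,\dots,t_r=t'$, $r\ge0$, such that the set contains a trek between each consecutive pair.

**LEMMA 4.1.** *Let $\alpha,\omega\in T$ be distinct and let $m\ge1$. At least one of the following holds.*

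*(a) There are $m$ pairwise disjoint sets of arrows, each linking $\alpha$ to $\omega$.*

*(b) There is a set $C$ of at most $2m(|T|-1)-2$ arrows whose complement does not link $\alpha$ to $\omega$.*

The proof grows $m$ forests on $T$, in the manner of the sparse certificates of Nagamochi and Ibaraki (1992), with treks serving as edges. To make room for a new trek, the earlier treks must be rerouted, and their ends may move. We choose each top so low that its two ends can move only within sets of terminals already connected in all $m$ forests.

PROOF. The construction proceeds in rounds and maintains three objects.

1. Partitions $\Pi_1,\dots,\Pi_m$ of $T$, initially into singletons. Two terminals belong to the same *class* if they lie in the same block of every $\Pi_i$.
2. A set $Z$ of *reserved* arrows, initially empty. Let $D_Z$ be obtained from $D$ by moving the tail of each reserved arrow to a new vertex of its own.
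3. A set $\Phi$ of arrows of $D_Z$ that is the union of $|Z|$ arrow-disjoint directed paths, one beginning with each reserved arrow and all ending in $T$.

The *residual digraph* is $D_Z$ with the arrows of $\Phi$ reversed. Let $U$ be the set of vertices from which $T$ can be reached in the residual digraph, and let $L$ be the subgraph of $D_Z$ induced by $U$. No residual arrow enters $U$. Therefore

$$\text{every arrow of }D_Z\text{ entering }U\text{ is in }\Phi,\ \text{ and no arrow leaving }U\text{ is in }\Phi.\tag{4.2}$$

The new vertices have no outgoing residual arrows, so they are not in $U$. Hence $L$ contains no reserved arrow, and by (4.2) exactly $|Z|$ arrows of $D_Z$ enter $U$.

Every $x\in U$ has a directed path to $T$ in $L$. Indeed, follow a residual path from $x$ until it reaches $T$ or a vertex incident with $\Phi$, and in the latter case continue along $\Phi$. Call $x$ *pure* if all terminals that it reaches in $L$ lie in one class, its *color*. Otherwise call $x$ *mixed*.

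Each round will have the following properties.

(R1) It reserves two arrows of $L$ with pure heads, and changes $\Phi$ only on arrows of $L$.

(R2) The new $L$ is a subgraph of the old one, and the partitions only become coarser.

For a reserved arrow $e$, let $U_e$, $L_e$ and $K_e$ denote $U$, $L$ and the color of the head of $e$ at the start of the round in which $e$ was reserved.

CLAIM 4.1. *After any number of rounds satisfying (R1) and (R2), every directed path in $\Phi$ that begins with $e\in Z$ and ends in $T$ ends in $K_e$. Every vertex of $U$ incident with $\Phi$ is pure.*

PROOF. When $e$ was reserved, no arrow leaving $U_e$ was in $\Phi$. All subsequent changes concern arrows of $L_e$. So a directed path in $\Phi$ from the head of $e$ cannot leave $U_e$. It uses no reserved arrow, since the tails of these have no incoming arrows in $D_Z$. It therefore lies in $L_e$, and a terminal on it belongs to $K_e$.

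A vertex $x\in U$ incident with $\Phi$ lies on such a path for some $e$. Since $L$ is a subgraph of $L_e$, every terminal that $x$ reaches in $L$ belongs to $K_e$. This set is contained in one present class. □

We now describe a round. If no vertex is mixed, stop. Otherwise use acyclicity to choose a mixed vertex $v$ all of whose children in $L$ are pure. It is not a terminal, so $L$ contains arrows $e\equiv v\to w$ and $f\equiv v\to w'$ whose heads have different colors $K$ and $K'$. By Claim 4.1, $e,f\notin\Phi$.

Choose residual paths $P$ and $P'$ from $w$ and $w'$ to $T$. Both lie in $U$. Every vertex of $P$ has color $K$, as we see by following $P$ from $w$. An unreversed arrow leads to a child in $L$, which has the same color. A reversed arrow leads to a parent in $L$ that is incident with $\Phi$. That parent is pure by Claim 4.1, and so again has the same color. Likewise every vertex of $P'$ has color $K'$. Thus $P$ and $P'$ are vertex-disjoint and avoid $v$.

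Reserve $e$ and $f$ and add them to $\Phi$. Augment along both $P$ and $P'$: add their unreversed arrows to $\Phi$ and remove their reversed arrows from $\Phi$. The result is a 0–1 flow from the new vertices to $T$. Since $D_Z$ is acyclic, it has the form required in item 3. No arrow of the new residual digraph enters the old $U$, so the new $L$ is a subgraph of the old one. Finally, choose $i$ such that $K$ and $K'$ lie in different blocks of $\Pi_i$. Merge these two blocks, and give $e$ and $f$ the label $i$. Properties (R1) and (R2) hold.

Each round merges two blocks, so the construction stops after at most $m(|T|-1)$ rounds.

Suppose that $\alpha$ and $\omega$ are then in the same class. Decompose $\Phi$ into paths, and let $F_i$ be the union of the paths that begin with an arrow labeled $i$. The sets $F_i$ are disjoint. Consider a round with label $i$. In $D$ its two paths start at the same vertex, and by Claim 4.1 they end in the two blocks merged in that round. By induction over the rounds, $F_i$ links any two terminals in the same block of $\Pi_i$. Hence (a) holds.

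Otherwise some $\Pi_i$ has at least two blocks, so $|Z|\le2m(|T|-1)-2$. Let $C$ consist of the $|Z|$ arrows that enter $U$ in $D_Z$. An arrow outside $C$ with head in $U$ belongs to $L$. Working backward from $T$, we see that every directed path to $T$ in $D-C$ lies in $L$. No vertex is mixed, so every trek in $D-C$ has both ends in one class. Hence (b) holds. □

PROOF OF THEOREM 4.1. Put $m=\nu+1$. For each $s\in S_1$, set aside $m$ arrows into $s$, or all of them if there are fewer than $m$. Let $G_0$ be the remaining graph and let $k=\kappa(G_0)$. Then

$$\kappa\le k+m|S_1|.\tag{4.3}$$

By Theorem 3.1, $G_0$ has $k$ compatible open walks that together traverse each line at most once. A *run* is a maximal sequence of consecutive line steps in one of these walks. Different runs share no line, and no run has an interior vertex in $S$.

Construct $D$ from the vertices and arrows of $G_0$. For each run, with ends $x$ and $y$, add a new vertex $r$ and arrows $r\to x$ and $r\to y$. Add vertices $\alpha$ and $\omega$, with $k$ parallel arrows $a\to\alpha$ for each $a\in A$ and $k$ parallel arrows $b\to\omega$ for each $b\in B$. Apply Lemma 4.1 with $T=S\cup\{\alpha,\omega\}$.

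Suppose that (a) holds, with sets $F_1,\dots,F_m$. Let $F_i^*\subseteq E$ consist of

- the arrows of $G_0$ in $F_i$;
- the lines of every run both of whose arrows are in $F_i$;
- the $i$-th arrow set aside at each $s\in S_1$, if there is one.

These sets are pairwise disjoint. Concatenate a shortest chain of treks in $F_i$ from $\alpha$ to $\omega$. Delete its first and last steps, and replace each passage $x\leftarrow r\to y$ by the corresponding run. This gives a walk from $A$ to $B$ whose type never decreases at a vertex outside $S$.

The walk enters each $s\in S$ on it by a down or line step and leaves by an up or line step. So the type decreases at $s$ unless both are line steps. In that case $s$ lies on an open walk of $G_0$, and hence has an incoming arrow in $G_0$. Thus $m$ arrows were set aside at $s$. Insert $s\leftarrow d\to s$, where $d\to s$ is the $i$-th of them. The walk is now open. Hence each $F_i^*$ is a witness, contradicting $m>\nu$.

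Therefore (b) holds for some $C$. Let $R$ be the set of vertices having a directed path in $D-C$ to a terminal linked to $\alpha$ in $D-C$. Let $R'$ be the set of vertices having such a path to any other terminal. Then $R\cap R'=\emptyset$, $\alpha\in R$ and $\omega\in R'$.

Convert the $k$ compatible walks into walks from $\alpha$ to $\omega$ in $D$, replacing each run by its two arrows and using distinct parallel arrows at the ends. No two of these walks traverse an arrow in the same direction. Each has a segment that ascends from a terminal in $R$ to a vertex $z$ and then descends to a terminal in $R'$.

If $z\notin R$, the ascent leaves $R$ along an arrow of $C$ with head in $R$. If $z\in R$, the descent enters $R'$ along an arrow of $C$ with head in $R'$. Charge the walk to that arrow. The head of the arrow determines the direction of traversal, so no arrow is charged twice. Thus

$$k\le|C|\le2m(|S|+1)-2,$$

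and (4.1) follows from (4.3). □

## 5. Sharpness of the packing bound

**THEOREM 5.1.** *Let $m,r\ge1$. In each of the following cases there is an ADG with the stated values and with $A=\{a\}$, $B=\{b\}$.*

*(a) $S=\emptyset$, $\nu=m$ and $\kappa=2m$.*

*(b) $|S|=r$, $\nu=m$ and $\kappa=2mr$. This ADG can be taken to be planar.*

Part (b) adapts a familiar obstruction to disjoint paths: in a graph of degree at most three, two paths that cross must share an edge. For $I\subseteq\{1,\dots,n\}^2$, the *split grid* on $I$ has vertices $(i,j)^-$ and $(i,j)^+$ for $(i,j)\in I$. Its arrows are

$$(i,j)^-\to(i,j)^+,\qquad(i,j)^+\to(i,j+1)^-,\qquad(i,j)^+\to(i+1,j)^-,$$

whenever both ends exist. Here $i$ indexes rows and $j$ indexes columns.

PROOF. (a) Consider the seven arrows

$$t\to a,\quad t\to u,\quad t'\to b,\quad t'\to u,\quad u\to v,\quad v\to a,\quad v\to b.$$

The minimal witnesses are the edge sets of

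$$a\leftarrow v\to b,\qquad a\leftarrow t\to u\to v\to b,\qquad a\leftarrow v\leftarrow u\leftarrow t'\to b.$$

Any two share an edge, and no edge lies in all three. So $\nu=1$ and $\kappa=2$. Now take $m$ copies that share only $a$ and $b$.

(b) Put $n=2mr$ and take the split grid on $\{(i,j)\mid i+j\le n+1\}$. Add $a$, $b$ and $S=\{s_1,\dots,s_r\}$, with arrows

$$a\to(i,1)^-,\qquad b\to(1,i)^-,\qquad(i,n+1-i)^+\to s_{\lceil i/(2m)\rceil},\qquad i=1,\dots,n.$$

Every grid vertex has degree at most three. Draw the graph in a closed disc, with $a,b,s_1,\dots,s_r$ on the boundary in this cyclic order and everything else in the interior.

The $n$ arrows into $S$ form a cut, because $a$ and $b$ have no parents. For each $i$ there is an open walk that descends from $a$ along row $i$ to $S$ and then ascends along column $n+1-i$ to $b$. Two of these walks share only arrows $(i,j)^-\to(i,j)^+$, which they traverse in opposite directions. By Theorem 3.1, $\kappa=n$.

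The last $m$ columns give $m$ directed paths from $b$ to $s_1$. Rows $m+1,\dots,2m$ give $m$ directed paths from $a$ to $s_1$. These $2m$ paths are edge-disjoint, so $\nu\ge m$.

For the reverse inequality, take $\nu$ disjoint witnesses and choose a shortest open walk $W_l$ in each. Each $W_l$ visits $S$, and meets $a$ and $b$ only at its ends. It never goes up an arrow and at once comes down the same arrow, since in an ADG these two steps could be deleted. So it uses two different edges at every grid vertex that it visits. Because degrees are at most three, no two of the walks share a grid vertex. Their drawings are therefore disjoint in the open disc.

Choose a boundary point $o$ between $a$ and $b$, on the arc that contains no vertex of $S$. Draw a simple curve from $o$ through the open disc until it first meets one of the walks, say $W_l$. Continue along a simple curve in the drawing of $W_l$, avoiding $a$ and $b$, to the first vertex $s\in S$ encountered. The resulting curve separates $a$ from $b$ in the disc, and it can meet the other walks only at $s$.

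Each of the other $\nu-1$ walks contains a path between $a$ and $b$. This path must pass through $s$, and so uses two arrows into $s$. The walk $W_l$ uses at least one more. Hence $2(\nu-1)+1\le2m$, which gives $\nu\le m$. □

**REMARK 5.1.** For $S=\emptyset$ the bound (4.1) is attained. For given $\nu,|S|\ge1$, the largest value of $\kappa$ among ADGs lies between

$$2\nu|S|\qquad\text{and}\qquad2\nu|S|\Bigl(1+\frac1\nu+\frac1{|S|}\Bigr).$$

So the constant 2 is asymptotically exact as $\nu$ and $|S|$ both grow. For general CGs we have shown only that the corresponding constant lies between 2 and 3. □

## 6. Algorithms for cheapest cuts and witnesses

Let each edge have a cost $c(e)\ge0$. The cost of a set of edges is the sum of their costs.

**THEOREM 6.1.** *(a) A cheapest cut can be found by one maximum flow computation in a network with $O(|V|+|E|)$ nodes and arcs.*

*(b) A cheapest witness, if any witness exists, can be found in $O(|E|+|V|\log|V|)$ arithmetic operations and comparisons.*

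Part (a) is Lemma 3.2. For (b) a shortest path in $H$ is not enough, because an edge traversed twice must be paid for only once. Algorithm I charges once for each of the two kinds of appendage that occur in the singly connected subgraphs of [LPM].

---

**Algorithm I:** a cheapest witness in an AMP chain graph.

**Input:** $G$, $A$, $B$, $S$ and nonnegative costs $c$.

**Output:** A witness of least cost, or the report that none exists.

**Procedure:**

1. In $H$, give length 0 to the free arcs and length $c(e)$ to both arcs of each edge $e$.
2. For each $v\notin S$ having a directed path to $S$, add a *shortcut* $(v^3,v^1)$. Its length is the cost of a cheapest such path.
3. For each $s\in S$ having an incoming arrow, add a shortcut $(s^1,s^3)$. Its length is the cost of a cheapest such arrow.
4. Find a shortest path from a source to a sink. If there is none, report that no witness exists.
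5. Return the edges represented by its arcs, including the paths and arrows represented by its shortcuts.

---

The next lemma is a counterpart for walks of Lemmas 4.1 and 5.1 of [LPM].

**LEMMA 6.1.** *Let $W$ have the fewest steps among the open walks contained in a witness $F$. If $W$ traverses an edge more than once, then that edge is an arrow $u\to v$, it is traversed exactly twice, and one of the following holds.*

*(a) $v\in S$, and the two traversals occur in a subwalk $x-v\leftarrow u\to v-y$.*

*(b) The part of $W$ from the first traversal to the second, inclusive, consists of $p$ down steps followed by $p$ up steps, for some $p\ge1$.*

PROOF. View $W$ in $H$. By minimality, $W$ makes no step between a node $q$ and a later node that equals $q$ or is reachable from $q$ by free arcs. So no edge is traversed twice in the same direction and, by (3.1), no line is traversed twice.

Suppose that $u\to v$ is traversed upward and later downward. Then $W$ visits $v^1,u^1,u^3,v^3$ in this order. Hence $v\in S$ and the two steps are consecutive. The preceding step is not a down step, or $v^3$ would be repeated. The following step is not an up step, or $v^1$ would be repeated. Both are therefore line steps, and (a) holds.

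Suppose that $u\to v$ is traversed downward and later upward. The part of $W$ in question leads from $u^3$ to $u^1$. It begins with $p$ down steps ending in $S$, and it ends with $p'$ up steps starting in $S$. It can be replaced by a descent and return along the shorter of these two directed paths, which takes $2\min(p,p')$ steps. By minimality, $p=p'$ and the part has no other steps. □

PROOF OF THEOREM 6.1(b). Expand each shortcut on the path of Step 4 into an excursion out and back along the path or arrow that it represents. This gives an open walk. So the output is a witness whose cost is at most the length of that path.

Conversely, let $F$ be any witness and let $W$ be as in Lemma 6.1. Replace each pair of steps $v\leftarrow u\to v$ of kind (a) by the shortcut at $v$, whose length is at most $c(u\to v)$.

Each part of kind (b) is symmetric in length about its turning point. Two such parts are therefore nested or have no step in common. They share no step with a pair of kind (a), because such a pair is flanked by line steps. Replace each maximal part of kind (b) by the shortcut at its initial vertex. The length of this shortcut is at most the cost of the descending half.

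The result is a source–sink walk in which each edge of $F$ has been charged at most once. Its length is thus at most $c(F)$, and the output is optimal. Steps 2 and 4 each need one run of Dijkstra's algorithm, which gives the stated time bound (Fredman and Tarjan (1987)). □

**REMARK 6.1.** Suppose that the edges of $G$ are present independently, with probabilities $p_e\in(0,1)$. A most probable subgraph that entails $A\perp\!\!\!\perp B\mid S$ is obtained by deleting all edges with $p_e\le1/2$, together with a cheapest cut for the costs $\max\{0,\log(p_e/(1-p_e))\}$. A most probable subgraph that does not entail it consists of all edges with $p_e\ge1/2$, together with a cheapest witness for the costs $\max\{0,\log((1-p_e)/p_e)\}$. □

## 7. Comparison with the LWF Markov property

A *section* of a walk is a maximal subwalk consisting of line steps, possibly a single vertex. It is a *collider section* if it is entered by a down step and left by an up step. A walk from $A$ to $B$ is *c-open* if every collider section meets $S$ and no other section does. Studený (1998) proved that $S$ separates $A$ and $B$ in the LWF sense if and only if there is no c-open walk. In this section, cuts, witnesses, $\kappa$ and $\nu$ refer to c-open walks.

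**THEOREM 7.1.** *Under the LWF property, with $A=\{a\}$ and $B=\{b\}$:*

*(a) Computing $\kappa$ is NP-hard, even for $|S|=4$.*

*(b) Computing the least size of a witness is NP-hard.*

*(c) For every $k\ge1$ there is a CG with $|S|=3$, $\nu=1$ and $\kappa\ge k$.*

All three constructions use the ability of one chain component to carry two kinds of connection that do not interact.

FACT 1. *Suppose that a chain component contains neither $a$ nor $b$, and that each of its vertices having a parent lies in $S$. Then every section of a c-open walk in this component is either a collider section, or is entered by an up step, avoids $S$, and is left by a down step.*

PROOF. A section entered by a down step meets $S$, so it is a collider section. A section entered by an up step is not a collider section, so it avoids $S$. None of its vertices has a parent, so it is left by a down step. □

A *bundle* $x\Rightarrow y$ of width $k$ consists of $k$ paths $x\to z\to y$ through new vertices $z\notin S$. A bundle of lines is defined in the same way.

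PROOF OF THEOREM 7.1. (a) Given a UG $J$ with vertices $t_1,t_2,t_3$, it is NP-hard to find the least number of edges whose deletion disconnects these three vertices from one another (Dahlhaus *et al* (1994)). Add $a$, $b$ and $S=\{s_1,s_2,s_3,s_4\}$ to $J$. Join $s_1$ to $t_1$ and $s_2$ to $t_2$ by bundles of lines, and add

$$a\Rightarrow s_1,\quad b\Rightarrow s_2,\quad a\Rightarrow s_3,\quad t_1\Rightarrow s_3,\quad t_2\Rightarrow s_3,\quad t_3\Rightarrow s_4,\quad b\Rightarrow s_4.$$

All bundles have width $|E(J)|+1$. The result is a CG.

After at most $|E(J)|$ deletions, every bundle still has an intact path. If $t_1$ and $t_2$ remain connected in $J$, there is a c-open walk from $a$ to $b$ with a collider section from $s_1$ to $s_2$. If $t_3$ remains connected in $J$ to $t_1$ or $t_2$, there is a c-open walk through $s_3$, $J$ and $s_4$.

Conversely, delete edges of $J$ so as to disconnect $t_1,t_2,t_3$, and follow a c-open walk backward from $b$. If it enters the component of $s_2$ from the bundle $b\Rightarrow s_2$, then by Fact 1 it returns to that bundle. Through $s_4$ it can reach only the component of $t_3$, which has no other exit. So it never reaches $a$. Hence $\kappa$ is the least size of a three-terminal cut in $J$.

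(b) Take a 3-SAT formula with $n$ variables and $q$ clauses. For each of the $2n$ literals $\ell$, form an undirected path $P_\ell$ with $3q$ lines,

$$s_{\ell0}-u_{\ell1}-w_{\ell1}-s_{\ell1}-u_{\ell2}-w_{\ell2}-\cdots-s_{\ell q}.$$

Add vertices $a\equiv y_0,y_1,\dots,y_n$ and $z_0,\dots,z_q\equiv b$, and the arrow $y_n\to z_0$. For both literals $\ell$ of the $i$-th variable, add $y_{i-1}\to s_{\ell0}$ and $y_i\to s_{\ell q}$. If $\ell$ occurs in the $j$-th clause, add $u_{\ell j}\to z_{j-1}$ and $w_{\ell j}\to z_j$. Let $S$ consist of all $s_{\ell j}$ and of $z_0,\dots,z_{q-1}$.

By Fact 1, a c-open walk moves only between consecutive members of the sequence $y_0,\dots,y_n,z_0,\dots,z_q$. Thus a set of edges is a witness exactly when it contains

- the arrow $y_n\to z_0$;
- for each variable, one of its two paths $P_\ell$, with both incoming arrows;
- for each clause $j$, the three edges $z_{j-1}\leftarrow u_{\ell j}-w_{\ell j}\to z_j$ for some literal $\ell$ of that clause.

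Every witness therefore has at least $n(3q+2)+1+2q$ edges. Equality is possible exactly when the lines needed for the clauses can be taken from the $n$ chosen paths, that is, when the formula is satisfiable.

(c) Take the split grid on $\{1,\dots,k\}^2$ and turn all its arrows into lines. For $i=1,\dots,k$ add

$$(i,1)^-\to a,\qquad(i,k)^+\to s_3,\qquad s_1-(1,i)^-,\qquad(k,i)^+-s_2.$$

Add vertices $y$ and $b$ and bundles $y\Rightarrow s_3$, $y\Rightarrow s_1$, $b\Rightarrow s_2$ of width $k$. Let $S=\{s_1,s_2,s_3\}$.

After fewer than $k$ deletions, some row, some column and one path of each bundle remain intact. They form a c-open walk through $a,s_3,y,s_1,s_2,b$. Hence $\kappa\ge k$.

By Fact 1, every witness contains a path through the grid from $a$ to $s_3$, and a path through the grid from $s_1$ to $s_2$. By planarity, any path of the first kind meets any path of the second kind at a grid vertex. This vertex has degree three, so the two paths share an edge. Thus any two witnesses intersect, and $\nu=1$. □

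## Appendix. Proof of (2.1)

Call a walk *active* if each interior occurrence $v$ satisfies one of the following:

- it is head-no-tail, and $v$ is in $S$ or has a directed path to $S$;
- it is not head-no-tail, and $v\notin S$;
- it lies between two line steps, $v\in S$, and $v$ has a parent outside $S$.

By Definition 3.1 of [LPM], p-separation fails exactly when there is an active walk from $A$ to $B$ with no repeated vertex and no interior vertex in $A\cup B$.

An active walk becomes open after two kinds of insertion. At each head-no-tail occurrence outside $S$, descend a shortest directed path to $S$ and return. At each occurrence of the third kind, ascend to a parent outside $S$ and return.

Conversely, every open walk is active. Take a shortest active walk from $A$ to $B$. It has no interior vertex in $A\cup B$. Suppose that $v$ occurs twice, and delete the part between the two occurrences. We show that the merged occurrence is active, which contradicts minimality.

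If $v\in S$, only the case of two line steps needs attention. The first occurrence was then either of the third kind or followed by an up step. In both cases $v$ has a parent outside $S$.

If $v\notin S$, the merged occurrence can fail only if it is head-no-tail and $v$ has no directed path to $S$. Then the first occurrence was entered by a down step, or the second was left by an up step. By symmetry assume the former. Neither $v$ nor any of its descendants can be an active head-no-tail occurrence, so all later steps are down steps. The walk then cannot return to $v$, a contradiction. □
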